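# Limits of the Fault Tolerance Attainable by Node Fault Injection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Replicating the hidden nodes of a multilayer perceptron makes its error under random node faults arbitrarily small. We ask whether node fault injection training with weight decay constant α can do the same when given unlimited hidden nodes. For sigmoid nodes it cannot: the error has a positive floor that does not depend on the width. Over all widths, the least error of a global minimum of the objective function has order α^(1/2), and no stationary point has error below order α^(2/3). If the convex hull of the inputs contains the origin, no local minimum has error below order α^(4/7), and for almost every target vector none has error below order α^(1/2). All three exponents are attained on a single data set with a tanh target. On that data set, some non-global local minima tolerate faults better than every global minimum, by a factor that is unbounded as α tends to zero.**

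***Keywords*—dropout; fault tolerance; local minima; MLP; node fault; weight decay**

## I. Introduction

Two classical methods protect a multilayer perceptron (MLP) against node faults. One replicates the hidden nodes of a trained network [3]. The other injects faults during training [4], a method now better known as dropout [5]. Ho, Leung, Sum and Lau [1] studied fault injection with weight decay for sigmoid MLPs. They derived its objective function and proved convergence to the stationary points with probability one. Further convergence results appear in [2], [6]. These results do not say how fault tolerant the resulting network is.

Work on wide networks suggests that additional nodes will remove the error caused by faults. Accurate and reliable wide networks exist [7], [8]. In linear models, widening drives the dropout penalty to zero [9], [10]. At a fixed fault rate, the penalty also disappears from the mean-field dynamics [11]. Ziyin *et al.* [12] proved that the output variance of optimized stochastic networks vanishes with the width. They observed the same effect experimentally under weight decay and conjectured that it extends to local minima.

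The algorithm in [1], however, applies weight decay to *sigmoid* nodes. A ReLU node can be split into many copies without changing the sum of the squared weights. Each copy of a sigmoid node pays for its input weights in full. We therefore ask: **with unlimited hidden nodes, how small can the error under faults be at a point where this algorithm can settle?**

The table gives the answer as an order in the decay constant $\alpha$.

| Type of point | Least error over all widths | Theorem |
|---|---|---|
| Global minimum | $\alpha^{1/2}$ for every nonconstant target | 2 |
| Local minimum | $\alpha^{1/2}$ for almost every target | 4 |
| Local minimum | at least $\alpha^{4/7}$ for every nonconstant target, and sharp | 3, 5 |
| Stationary point | at least $\alpha^{2/3}$ for every nonconstant target, and sharp | 1, 5 |

The two rows on local minima assume that the convex hull of the inputs contains the origin. We know of no earlier width-independent lower bounds of this kind for fault injection or dropout.

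Three ideas are borrowed. Balancing two quadratic penalties to obtain an $\ell_1$-type norm is familiar from weight decay for ReLU networks [13]. Testing replicated nodes by a Hessian attached to each node goes back to Fukumizu and Amari [14]; see also [15]. The result for almost every target uses a Sard theorem of the type proved in [16], [17].

Section II fixes the model. Sections III, IV and V treat stationary points, global minima and local minima, respectively. Section VI proves sharpness, and Section VII concludes.

## II. Background

### A. Network Model

The data are $\{(x_k,y_k)\}_{k=1}^N$, with distinct inputs $x_k\in\mathbb R^n$ and a nonconstant target vector $y\in\mathbb R^N$. Put $\xi_k=(x_k,1)$ and $R=\max_k|\xi_k|$, where $|\cdot|$ is the Euclidean norm. On $\mathbb R^N$ we use
$$\langle u,v\rangle=\frac1N\sum_k u_kv_k,\qquad \|u\|^2=\langle u,u\rangle,\qquad \operatorname{sd}(u)=\min_{\kappa\in\mathbb R}\|u-\kappa\mathbf 1\|.$$
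Products of vectors in $\mathbb R^N$ are componentwise.

Hidden node $i\le m$ has weights $w_i=(d_i,\theta_i)$. Here $d_i$ is the output weight, and $\theta_i=(a_i,c_i)$ consists of the input weights and the bias. With $\sigma(t)=1/(1+e^{-t})$, let $z(\theta)=(\sigma(\theta\cdot\xi_k))_{k\le N}$. The faulty network has output vector
$$\tilde f=\sum_i b_id_iz(\theta_i).$$
The $b_i\in\{0,1\}$ are independent, and each vanishes with a fixed probability $p\in(0,1)$.

Set $q=1-p$, $\lambda=p/q$, and
$$u_i=qd_iz(\theta_i),\qquad r=y-\sum_iu_i,\qquad \rho=\|r\|,\qquad X=\lambda\sum_i\|u_i\|^2 .$$
The **error under faults** is the sum of a squared bias and a variance:
$$E(w)=\mathbb E\|y-\tilde f\|^2=\rho^2+X. \tag{1}$$

The vectors $z(\theta)$ span $\mathbb R^N$. Indeed, along a direction that separates the inputs, steep sigmoids approach $N$ independent step vectors. Hence some network has $r=0$. Replacing each of its nodes by $M$ copies with output weight $d_i/M$ gives $E=O(1/M)$. Any error floor is therefore due to the training.

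### B. Training Algorithm

At step $t$, the algorithm in [1] draws a uniform sample index $k$ and a new fault pattern, and sets
$$w(t+1)=w(t)+\mu(t)\{(y_k-\tilde f_k)\nabla_w\tilde f_k-\alpha w(t)\}. \tag{2}$$
The term in braces has mean $-\frac12\nabla J$, where
$$J(w)=E(w)+\alpha|w|^2. \tag{3}$$
In terms of the objective function $V$ of [1], $J=2qV+p\|y\|^2$.

Suppose that $\mu(t)$ decreases, $\sum\mu(t)=\infty$ and $\sum\mu(t)^2<\infty$. Then the iterates are bounded and approach the stationary set of $J$ with probability one [1, Theorems 2 and 3]. (The contraction estimate (36) of [1] should be taken in the Euclidean norm, which changes only the constants.) We use this fact only in Corollary 1.

Let
$$E_{\rm stat}(\alpha)\le E_{\rm loc}(\alpha)\le E_{\rm glob}(\alpha)$$
be the infima of $E$ over the stationary points, local minima and global minima of $J$, **taken over all widths $m$**.

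Throughout, $0<\alpha\le1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the data and on $p$, but never on $\alpha$ or $m$.

### C. Derivatives of the Objective Function

Put $e_i=r-\lambda u_i$. Differentiation along a line with direction $\dot w$ gives
$$\tfrac12\dot J=\sum_i\big(\alpha w_i\cdot\dot w_i-\langle e_i,\dot u_i\rangle\big),$$
$$\tfrac12\ddot J=\Big\|\sum_i\dot u_i\Big\|^2+\sum_iH_i,\qquad H_i=\lambda\|\dot u_i\|^2-\langle e_i,\ddot u_i\rangle+\alpha|\dot w_i|^2. \tag{4}$$

When discussing one node, we omit $i$ and write $t_k=\theta\cdot\xi_k$. The subscript $k$ always refers to a sample. The derivatives of $u$ in $\theta$ are
$$u'[v]_k=u_k(1-z_k)\,v\cdot\xi_k,\qquad u''[v,v]_k=u_k(1-z_k)(1-2z_k)(v\cdot\xi_k)^2.$$
Since $|1-2\sigma(t)|\le\min(1,|t|)$,
$$\|u'[v]\|\le R\|u\||v|,\qquad \|u''[v,v]\|\le R^3\min(1,|\theta|)\|u\||v|^2. \tag{5}$$

At a stationary point, every node satisfies
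$$\alpha d^2=\langle e,u\rangle,\qquad \alpha\,\theta\cdot v=\langle e,u'[v]\rangle\quad\text{for all }v. \tag{6}$$
A node with $d=0$ thus has $\theta=0$, and we ignore such nodes. For $\dot w_i=(\varepsilon d,v)$, equation (6) gives
$$H=\lambda\|\varepsilon u+u'[v]\|^2-2\alpha\varepsilon\,\theta\cdot v-\langle e,u''[v,v]\rangle+\alpha(\varepsilon^2d^2+|v|^2). \tag{7}$$

Because $r=e+\lambda u$ and $\langle e,u\rangle\ge0$, we have $\rho^2\ge\|e\|^2+\lambda^2\|u\|^2$ and $\langle r,u\rangle\geq0$. Summing the last inequality over the nodes gives $\langle r,y\rangle\ge\rho^2$. Therefore, at a stationary point,
$$\|e\|\le\rho,\qquad \lambda\|u\|\le\rho,\qquad \rho\le\|y\|. \tag{8}$$

## III. Error at Stationary Points

*Lemma 1: Every node satisfies* $\operatorname{sd}(u)\le\min(1,2R|\theta|)\,\|u\|$.

**(Proof)** Since $0<\sigma'\le\sigma$, we have $|z_k-z_l|\le2R|\theta|\max(z_k,z_l)$. Hence
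$$\operatorname{sd}(z)^2=\frac1{2N^2}\sum_{k,l}(z_k-z_l)^2\le4R^2|\theta|^2\|z\|^2.$$
The bound $\operatorname{sd}(u)\le\|u\|$ is immediate. **Q.E.D.**

*Theorem 1: At every stationary point, of any width,*
$$\operatorname{sd}(y)\le\rho\Big(1+\frac{2R^2X}{\lambda\alpha}\Big). \tag{9}$$
*Consequently,*
$$E_{\rm stat}(\alpha)\ge\min\Big\{\frac{\operatorname{sd}(y)^2}{4},\ \Big(\frac{\lambda\alpha\operatorname{sd}(y)}{4R^2}\Big)^{2/3}\Big\}. \tag{10}$$

**(Proof)** By (5), (6) and (8), $\alpha|\theta_i|\le R\rho\|u_i\|$. Lemma 1 then gives
$$\operatorname{sd}(y)\le\rho+2R\sum_i|\theta_i|\|u_i\|\le\rho+\frac{2R^2\rho}{\alpha}\sum_i\|u_i\|^2,$$
which is (9). If $E<\operatorname{sd}(y)^2/4$, then $\rho<\operatorname{sd}(y)/2$. In that case (9) gives $E^{3/2}\ge\rho X\ge\lambda\alpha\operatorname{sd}(y)/(4R^2)$. **Q.E.D.**

Combining this with the convergence theorem of [1] gives the following.

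*Corollary 1: For every width and every initial weight vector, the iterates of (2), with step sizes as in Section II-B, satisfy* $\liminf_t E(w(t))\gtrsim\alpha^{2/3}$ *with probability one.*

Thus training a heavily replicated network by (2) eventually increases its error under faults. Inequality (9) also shows that the vanishing variance of [12] does not extend to this model. If $\alpha$ is fixed and $\rho$ stays below $\operatorname{sd}(y)$ by a fixed margin, then $X$ is bounded away from zero at all widths.

## IV. Error at Global Minima

Define
$$\|y\|_*=\inf\Big\{\sum_j|\beta_j|\,\|z(\theta_j)\|\,|\theta_j|\ :\ y=\sum_j\beta_jz(\theta_j)\Big\},$$
where the sums are finite. This is a finite seminorm on $\mathbb R^N$, so it is continuous. By Lemma 1, $\|y\|_*\ge\operatorname{sd}(y)/(2R)>0$.

*Theorem 2: If $\alpha\to0$ and $m\sqrt\alpha\to\infty$, the global minima of $J$ satisfy*
$$E=(1+o(1))\,\|y\|_*\sqrt{\lambda\alpha}. \tag{11}$$
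*Moreover,* $E_{\rm glob}(\alpha)\asymp\alpha^{1/2}$.

**(Proof)** Fix $\epsilon>0$ and a representation of $y$ with all $\beta_j\ne0$. Use
$$M_j=\Big\lceil\sqrt{\lambda/\alpha}\;\frac{|\beta_j|\,\|z(\theta_j)\|}{|\theta_j|+\epsilon}\Big\rceil$$
copies of the node $(\beta_j/(qM_j),\theta_j)$, and set the remaining nodes to zero. This network has $r=0$ and
$$J\le\sqrt{\lambda\alpha}\sum_j|\beta_j|\,\|z(\theta_j)\|(2|\theta_j|+\epsilon)+O(\alpha).$$
Hence $\min J\le(2\|y\|_*+o(1))\sqrt{\lambda\alpha}$. In particular, $r\to0$ at the global minima.

Put $W=\alpha\sum_i|\theta_i|^2$. Then
$$J\ge\rho^2+(\sqrt X-\sqrt W)^2+2\sqrt{XW},$$
and the Cauchy–Schwarz inequality gives $\sqrt{XW}\ge\sqrt{\lambda\alpha}\,\|y-r\|_*$. Comparison with the upper bound shows that the first two terms are $o(\sqrt\alpha)$ and that $\sqrt{XW}\sim\|y\|_*\sqrt{\lambda\alpha}$. This proves (11). Together with $\min J\le\|y\|^2$, it gives $E_{\rm glob}\lesssim\sqrt\alpha$.

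Suppose that $E/\sqrt\alpha\to0$ along some sequence of global minima. Then $E\to0$, so $\alpha\to0$ by (10). Also $\|y-r\|^2\le mX/\lambda$, which forces $m\sqrt\alpha\to\infty$. This contradicts (11). **Q.E.D.**

## V. Error at Local Minima

Call a stationary point **node-stable** if each diagonal block $\partial^2J/\partial w_i^2$ of the Hessian is positive semidefinite. Every local minimum is node-stable. This section uses the following assumption, which holds for centered inputs.

*Assumption 1: The convex hull of $x_1,\dots,x_N$ contains the origin.*

We use the scaled quantities
$$U_i=\|u_i\|/\sqrt\alpha,\qquad\Lambda=\rho/\sqrt\alpha,\qquad\delta=E/\sqrt\alpha.$$
By (1),
$$\sum_i\|u_i\|U_i\le\delta/\lambda. \tag{12}$$

### A. A Bound for Every Target

*Lemma 2: At a stationary point, every node satisfies*
$$\alpha d^2\lesssim\|u\|^2,\qquad |d|\lesssim\|u\|+\rho\|u\|^2/\alpha .$$

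**(Proof)** If $\max_kt_k\ge-1$, then $\|z\|\ge\sigma(-1)/\sqrt N$. Thus $|d|\lesssim\|u\|$, and both claims follow.

Otherwise $c<-1$, because Assumption 1 makes the bias $c$ a convex combination of the $t_k$. Subtracting the bias equation in (6) from the equation for $d$ gives
$$\alpha(d^2+1)\le\alpha(d^2-c)=\langle e,uz\rangle\le\sqrt N\rho\|u\|\|z\|=\frac{\sqrt N\rho\|u\|^2}{q|d|}.$$
Now use $\max(|d|,d^2)\le|d|(d^2+1)$ and $\rho\le\|y\|$. **Q.E.D.**

*Lemma 3: At a node-stable point, every node satisfies*
$$|\theta|^2\lesssim U^2\big(1+U^2+\Lambda U\min(1,|\theta|)\big). \tag{13}$$

**(Proof)** Assume $\theta\ne0$. Move only this node, in the direction $(\varepsilon d,\theta/|\theta|)$. By (4), $\|\dot u\|^2+H\ge0$. Using (5), (7), (8) and Lemma 2, we obtain a constant $C$ such that
$$2\alpha|\theta|\,\varepsilon\le C\|u\|^2\varepsilon^2+C\big(\alpha+\|u\|^2+\rho\|u\|\min(1,|\theta|)\big)$$
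for all real $\varepsilon$. The discriminant of this quadratic in $\varepsilon$ is nonpositive. Dividing that inequality by $\alpha^2$ gives (13). **Q.E.D.**

*Theorem 3: Under Assumption 1, every node-stable point of any width has $E\gtrsim\alpha^{4/7}$. In particular,* $E_{\rm loc}(\alpha)\gtrsim\alpha^{4/7}$.

**(Proof)** By (8), $U\lesssim\Lambda$, so (13) gives $|\theta|^2\lesssim U^2+\Lambda U^3$. Thus either $|\theta|\lesssim U$ or $|\theta|^{2/3}\lesssim\Lambda^{1/3}U$. In both cases,
$$\min(1,|\theta|)\lesssim(1+\Lambda^{1/3})U.$$
Lemma 1, (12) and $\rho\le\sqrt E$ now yield
$$\operatorname{sd}(y)\lesssim\rho+(1+\Lambda^{1/3})\delta\le E^{1/2}+E\alpha^{-1/2}+E^{7/6}\alpha^{-2/3}.$$
One of the last three terms is $\gtrsim1$. Hence $E\gtrsim\min(1,\alpha^{1/2},\alpha^{4/7})=\alpha^{4/7}$. **Q.E.D.**

### B. A Bound for Almost Every Target

Below, *definable* means definable in the real field with exponentiation. This structure is o-minimal [18]. We use its standard monotonicity, cell decomposition and definable choice properties [19].

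For a smooth map $F:\mathbb R^D\to\mathbb R^N$, let $\mathcal K(F)$ be the set of $y$ for which there are points $\zeta_l$ and unit vectors $\nu_l$ with
$$F(\zeta_l)\to y,\qquad(1+|\zeta_l|)\,|\nu_l^TDF(\zeta_l)|\to0.$$
The next lemma is due to Kurdyka, Orro and Simon [16] for semialgebraic maps. We include a proof for definable maps, using a derivative estimate of the kind found in Ioffe [17].

*Lemma 4: If $F$ is smooth and definable, then $\mathcal K(F)$ is closed and has measure zero.*

**(Proof)** Closedness follows by a diagonal argument. Ordinary critical values form a null set by Sard's theorem. Every other $y\in\mathcal K(F)$ has $|\zeta_l|\to\infty$. For such $y$, the definable function
$$\phi(y,\tau)=\min_{|\zeta|=\tau,\ |\nu|=1}\big(|F(\zeta)-y|+\tau|\nu^TDF(\zeta)|\big)$$
has lower limit zero as $\tau\to\infty$. By monotonicity it has limit zero.

The set of all $y$ with this last property is definable. If it is not null, it contains a cube $Q$. Choose minimizers $\zeta_\tau(y)$ and $\nu_\tau(y)$ definably in $(y,\tau)$.

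Let $g_\tau$ be any definable family of real functions on $Q$. Each is differentiable almost everywhere. On axis-parallel segments, the number of its continuous monotone pieces is bounded uniformly in $\tau$ and in the segment. By Fubini's theorem,
$$\int_{Q\cap\{|g_\tau|\le\epsilon\}}|\nabla g_\tau|\le C\epsilon,$$
with $C$ independent of $\tau$ and $\epsilon$.

Applied to the coordinates of $\zeta_\tau/\tau$, this shows that $D(\zeta_\tau/\tau)$ is bounded in $L^1(Q)$. The map $G_\tau=F\circ\zeta_\tau-\mathrm{id}$ tends to zero pointwise, so the same estimate shows that $DG_\tau\to0$ in measure. But almost everywhere,
$$\nu_\tau^T(I+DG_\tau)=\big[\tau\,\nu_\tau^TDF(\zeta_\tau)\big]\,D(\zeta_\tau/\tau).$$
In measure, the norm of the left side tends to one and the right side tends to zero. This is a contradiction. **Q.E.D.**

*Theorem 4: Under Assumption 1, there is a closed null set $Z\subset\mathbb R^N$, depending only on the inputs, with the following property. For each nonconstant $y\notin Z$, every node-stable point of any width has $E\gtrsim\alpha^{1/2}$. Hence* $E_{\rm loc}(\alpha)\asymp\alpha^{1/2}$.

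**(Proof)** Put $\hat z(\theta)=z(\theta)/\|z(\theta)\|$. By (5), this map is $R$-Lipschitz, and $\hat z(0)=\mathbf 1$. For $0\le K\le N+2$ and $\iota\in\{0,1\}$, define
$$F_{K,\iota}(\kappa,s,B,\eta)=\iota\kappa\mathbf 1+\sum_{j=1}^KB_j\,\hat z\big(\eta_j/\sqrt{1+s^2}\big).$$
Let $Z$ be the union of the sets $\mathcal K(F_{K,\iota})$. It is closed and null by Lemma 4.

Suppose that $\delta\to0$ along a sequence of node-stable points. We show that $y\in Z$. Since $\rho\to0$, (9) gives $\Lambda\delta\gtrsim1$, so $\Lambda\to\infty$. Set
$$\nu=r/\rho,\qquad h(\theta)=\langle\nu,\hat z(\theta)\rangle .$$
By (5), (6) and Lemma 2, each node satisfies
$$|\langle r,u\rangle|\lesssim\|u\|^2,\qquad |\langle r,u'[v]\rangle|\lesssim(\alpha|\theta|+\|u\|^2)|v|.$$
Since $\hat z=\pm u/\|u\|$, it follows that at each node
$$|h(\theta)|\lesssim\frac U\Lambda,\qquad|\nabla h(\theta)|\lesssim\frac{|\theta|}{\Lambda U}+\frac U\Lambda. \tag{14}$$
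We divide the nodes into three classes.

*Class 1: $U>1$.* By (12), their total output is $O(\delta)$.

*Class 2: $0<U\le\Lambda^{-1/2}$.* Here (13) gives $|\theta|^2\lesssim U^2+U|\theta|$, so $|\theta|\lesssim U$. By Lemma 1 and (12), their total output is $\kappa\mathbf 1+O(\delta)$ for some $\kappa$. If this class is empty, take $\iota=\kappa=0$. Otherwise take $\iota=1$. Applying (14) at one of its nodes, and using the Lipschitz property of $\hat z$, we get
$$\iota\,|h(0)|\lesssim\Lambda^{-1/2}. \tag{15}$$

*Class 3: $\Lambda^{-1/2}<U\le1$.* Here (13) gives $|\theta|\lesssim U\sqrt{\Lambda U}$. Then (14) gives $|\nabla h(\theta)|\lesssim U\Lambda^{-1/4}$. Summing over this class and using (12),
$$\sum\|u_i\|\lesssim\delta\Lambda^{1/2},\qquad\sum\|u_i\|\,|\nabla h(\theta_i)|\lesssim\delta\Lambda^{-1/4}. \tag{16}$$

Nodes of Class 3 also satisfy $|\theta|\lesssim\log\Lambda$. To see this, use (6) to write
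$$\theta=\sum_k\gamma_k\xi_k,\qquad \gamma_k=\frac{q\,d\,e_k\,\sigma'(t_k)}{N\alpha}.$$
By (8) and Lemma 2, $|\gamma_k|\lesssim\Lambda^2\exp(-|t_k|)$. Let $I=\{k:|t_k|\le2\log\Lambda\}$. The component of $\theta$ orthogonal to $\operatorname{span}\{\xi_k:k\in I\}$ is $O(1)$. The component in that span is $O(\log\Lambda)$, because its inner products with these $\xi_k$ are the $t_k$, and only finitely many sets $I$ are possible.

Apply Carathéodory's theorem for cones to the sum, over Class 3, of the vectors
$$\big(u_i,\ \|u_i\|,\ \|u_i\|\,|\nabla h(\theta_i)|\big)\in\mathbb R^{N+2}.$$
It expresses the total output of this class as $\sum_{j\le K}B_j\hat z(\theta_j)$, using $K\le N+2$ of its nodes. The bounds (16) remain true with $|B_j|$ in place of $\|u_i\|$. Pass to a subsequence on which $K$ and $\iota$ are constant, and set
$$s=\Lambda^{1/3},\qquad\eta_j=\sqrt{1+s^2}\,\theta_j,\qquad\zeta=(\kappa,s,B,\eta).$$

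Then $F_{K,\iota}(\zeta)=y-r+O(\delta)\to y$. This also gives $|\kappa|\lesssim1+\delta\Lambda^{1/2}$. Hence
$$1+|\zeta|\lesssim\delta\Lambda^{1/2}+\Lambda^{1/3}\log\Lambda=o(\Lambda^{1/2}).$$
By (14)–(16), the derivatives of $\langle\nu,F_{K,\iota}\rangle$ at $\zeta$ with respect to $\kappa$, $B_j$, $\eta_j$ and $s$ are, respectively,
$$O(\Lambda^{-1/2}),\qquad O(\Lambda^{-1}),\qquad O(\Lambda^{-7/12}),\qquad O(\Lambda^{-7/12}\log\Lambda).$$
All are $O(\Lambda^{-1/2})$, so $y\in\mathcal K(F_{K,\iota})\subset Z$. This proves the lower bound. The upper bound follows from Theorem 2. **Q.E.D.**

## VI. Sharpness of the Exponents

Take $n=2$ and $\theta^*=(2,0,0)$, and write $z^*=z(\theta^*)$. The target is
$$y=2z^*-\mathbf 1,\qquad\text{that is,}\qquad y_k=\tanh x_k^{(1)}.$$
Let $Dz^*$ and $D^2z^*$ be the derivatives of $z$ at $\theta^*$. For $b\in\mathbb R^2$ and $v\in\mathbb R^3$, put
$$L(b,v)=(b_1+b_2)z^*-b_2\mathbf 1+2Dz^*[v].$$
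Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $L$, and let $A[v,v']=\Pi D^2z^*[v,v']$.

### A. Choice of the Inputs

*Lemma 5: There is a finite set of distinct inputs, containing the origin, for which $L$ is injective and the following holds. For some $s^*\in\mathbb R^3$, the vector $\psi=A[s^*,s^*]$ and the symmetric matrix defined by $S[v,v']=\langle\psi,D^2z^*[v,v']\rangle$ satisfy*
$$S\succ0,\qquad Ss^*=\theta^*. \tag{17}$$

Condition (17) makes $s^*$ a nondegenerate local minimum of
$$\Psi(s)=\|A[s,s]\|^2-4\theta^*\cdot s. \tag{18}$$
Indeed, the gradient at $s^*$ is $4(Ss^*-\theta^*)$, and the Hessian form is $4S[v,v]+8\|A[s^*,v]\|^2$.

**(Proof)** We first construct weighted samples and then remove the weights.

*Step 1.* For $x\in\mathbb R^2$, put $t=2x^{(1)}$ and $\chi=x^{(1)}+x^{(2)}$. Let $\mathcal W$ be the space of functions
$$g=g_0+g_1\sigma(t)+\sigma'(t)P_1(t,\chi)+\sigma''(t)P_2(t,\chi),$$
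where $g_0,g_1$ are constants and $P_j$ is a polynomial of degree at most $j$. It contains
$$\psi_0=\sigma''\chi^2-\sigma'=\sigma'\big((1-2\sigma)\chi^2-1\big).$$
This function changes sign across the curve
$$\Gamma:\qquad t=\log\frac{\chi^2-1}{\chi^2+1},\qquad\chi>1.$$

Suppose that $g\in\mathcal W$ vanishes on $\Gamma$. On this curve $\sigma=(1-\chi^{-2})/2$, so
$$g_0+\tfrac12g_1(1-\chi^{-2})+\tfrac14(1-\chi^{-4})(P_1+\chi^{-2}P_2)=0.$$
The logarithm defining $\Gamma$ is transcendental over the rational functions of $\chi$. The identity therefore holds with $t$ and $\chi$ as independent variables. Substituting $\chi=1$ and then $\chi=\sqrt{-1}$ gives $g_0=g_1=0$. Hence $P_2=-\chi^2P_1$, and the degree bound forces $P_1$ to be constant.

So only multiples of $\psi_0$ vanish on $\Gamma$. The same calculation shows that the coefficients of an element of $\mathcal W$ are unique.

*Step 2.* Let $\mathcal C\subset\mathcal W^*$ be the convex cone generated by the functionals $g\mapsto\psi_0(x)g(x)$, for $x\in\mathbb R^2$. If $\psi_0g\ge0$ everywhere, then $g$ vanishes on $\Gamma$, so it is a nonnegative multiple of $\psi_0$. By duality, the closure of $\mathcal C$ is the half-space $\{\ell:\ell(\psi_0)\ge0\}$. Being convex, $\mathcal C$ contains the interior of this half-space.

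Take
$$S_0=\begin{pmatrix}3&-1&0\\-1&1&0\\0&0&1\end{pmatrix}\succ0,\qquad s_0=(1,1,0).$$
With $\xi=(x,1)$, we have $S_0s_0=\theta^*$ and $s_0\cdot\xi=\chi$. Define $\ell$ to vanish on $1$, $\sigma$ and $\sigma'\xi$, and to satisfy $\ell(\sigma''\xi\xi^T)=S_0$. Then $\ell(\psi_0)=2>0$. Hence there are finitely many points $x_k$ and weights $\omega_k>0$ such that
$$\sum_k\omega_k\psi_0(x_k)g(x_k)=\ell(g)\qquad\text{for all }g\in\mathcal W. \tag{19}$$

By Step 1, adding finitely many points of $\Gamma$ with positive weights makes $L$ injective. This does not alter (19). In the weighted inner product, (19) says that $\psi_0$ is orthogonal to the range of $L$. Since $\sigma'$ lies in that range, $\psi_0=A[s_0,s_0]$. Equation (19) also gives $S=S_0$. Thus (17) holds for the weighted samples.

*Step 3.* Rescaling the weights only rescales $s^*$, so we may let them sum to one. Where $L$ is injective, the coefficients of (17) and (18) depend continuously on the Gram matrix of a basis of $\mathcal W$. The minimum of (18) is nondegenerate. By the implicit function theorem, (17) survives small changes of that Gram matrix, and so does injectivity.

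Approximate the weighted samples by many distinct, equally weighted points clustered around the $x_k$, together with the origin. The Gram matrices converge, which proves the lemma. **Q.E.D.**

### B. Construction of the Networks

*Theorem 5: For the inputs of Lemma 5 and the target $y_k=\tanh x_k^{(1)}$, and for every fixed $p\in(0,1)$,*
$$E_{\rm stat}(\alpha)\asymp\alpha^{2/3},\qquad E_{\rm loc}(\alpha)\asymp\alpha^{4/7},\qquad E_{\rm glob}(\alpha)\asymp\alpha^{1/2}.$$
*For small $\alpha$, the order $\alpha^{4/7}$ is attained at local minima with positive definite Hessian.*

**(Proof)** By Theorems 1–3, it remains to prove the first two upper bounds for small $\alpha$.

Use $M_1$ copies of the node $(\beta_1/(qM_1),\varphi_1)$ and $M_2$ copies of the node $(-\beta_2/(qM_2),-\varphi_2)$, where $M_1=M$ and $M_2\in\{M,2M\}$. Since $\sigma(-t)=1-\sigma(t)$,
$$-r=\beta_1z(\varphi_1)+\beta_2z(\varphi_2)-\beta_2\mathbf 1-y,$$
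$$J=\rho^2+\alpha\big(M_1|\varphi_1|^2+M_2|\varphi_2|^2\big)+P/M. \tag{20}$$
Here $P=M(X+\alpha\sum_id_i^2)\ge0$ is a smooth function of $(\beta,\varphi)$. Near the base point $\beta_1=\beta_2=1$, $\varphi_1=\varphi_2=\theta^*$, it and its derivatives are bounded uniformly in $M$ and $\alpha$. At the base point, $r=0$.

Identical nodes have identical gradients. A stationary point of (20) in $(\beta,\varphi)$ is therefore a stationary point of the full objective function.

*Case 1: $M_2=M=\lceil\alpha^{-2/3}\rceil$.* Write $b_j=\beta_j-1$ and $v_j=\varphi_j-\theta^*$, and work in a small fixed closed ball about the base point. Since $\psi$ is orthogonal to the range of $L$,
$$-\langle\psi,r\rangle=\tfrac12\sum_j\beta_jS[v_j,v_j]+O(|v|^3).$$
Hence $|v|^2\lesssim\rho$. Moreover,
$$-r=L\big(b,(v_1+v_2)/2\big)+O(|v|^2+|b||v|).$$
Injectivity of $L$ gives $|b|+|v_1+v_2|\lesssim\rho$. In particular, $|\varphi_1|^2+|\varphi_2|^2\ge2|\theta^*|^2-O(\rho)$.

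Compare a minimizer of (20) on the ball with the base point. This gives $\rho^2\lesssim\alpha M\rho+1/M$, so $\rho\lesssim\alpha^{1/3}$. For small $\alpha$ the minimizer is therefore interior, and hence stationary. Its error is $E\lesssim\rho^2+1/M\lesssim\alpha^{2/3}$.

*Case 2: $M_2=2M$ and $M=\lceil\gamma\alpha^{-4/7}\rceil$.* The constant $\gamma>0$ is chosen below. Put $\tau=(\alpha M/2)^{1/3}$. As $\alpha\to0$,
$$\tau\to0,\qquad M\tau^4\to2^{-4/3}\gamma^{7/3}. \tag{21}$$
Introduce coordinates $(s,v,b)$ by
$$\varphi_1=\theta^*+\tau s+\tau^2v,\qquad\varphi_2=\theta^*-\tau s+\tau^2v,\qquad\beta_j=1+\tau^2b_j.$$
Taylor expansion gives
$$-r=\tau^2\big(D^2z^*[s,s]+L(b,v)\big)+O(\tau^3),$$
$$\alpha M(|\varphi_1|^2+2|\varphi_2|^2)=6\tau^3|\theta^*|^2-4\tau^4\theta^*\cdot s+O(\tau^5).$$
The term $P/M$ differs from its value at the base point by $O(\tau/M)=o(\tau^4)$. These estimates hold in $C^2$ on bounded sets of $(s,v,b)$.

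Let $J_0$ be the value of $J$ at the base point. Then $\tau^{-4}(J-J_0)$ converges locally in $C^2$ to
$$\Psi(s)+\big\|L(b,v)+(I-\Pi)D^2z^*[s,s]\big\|^2 .$$
By Lemma 5, this limit has a nondegenerate local minimum at which $s=s^*$ and the second term vanishes. For small $\alpha$, the implicit function theorem gives stationary points of $J$ whose coordinates $(s,v,b)$ converge to that minimum. At these points,
$$r=-\tau^2(\psi+o(1)),\qquad E\lesssim\tau^4+1/M.$$

It remains to check all directions, including those that separate the copies. Every node has $\|u\|\asymp1/M=o(\tau^2)$, so $e=-\tau^2(\psi+o(1))$. Since $\sigma''$ is odd, a node of either group $j$ has $u''=M_j^{-1}(D^2z^*+o(1))$. Therefore, for every direction $v$,
$$-\langle e,u''[v,v]\rangle=\frac{\tau^2}{M_j}\big(S[v,v]+o(1)|v|^2\big).$$
Also,
$$\|\varepsilon u+u'[v]\|^2\ge\tfrac12\varepsilon^2\|u\|^2-\|u'[v]\|^2,\qquad \|u'[v]\|^2\lesssim\frac{|v|^2}{M^2}=o\Big(\frac{\tau^2}{M}\Big)|v|^2.$$
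Insert these estimates and $\alpha=2\tau^3/M$ into (7). There are constants $C_1,C_2>0$, independent of $\gamma$, such that for all sufficiently small $\alpha$,
$$H\ge C_1\Big(\frac{\varepsilon^2}{M^2}+\frac{\tau^2|v|^2}{M}\Big)-C_2\frac{\tau^3}{M}|\varepsilon||v|.$$
The right side is positive for $(\varepsilon,v)\neq0$ whenever $C_2^2M\tau^4<4C_1^2$. By (21), this holds if $\gamma$ is fixed small enough.

Every $H_i$ is then positive definite. By (4), so is the full Hessian of $J$. The point is a strict local minimum, and its error is $E\lesssim\alpha^{4/7}$. **Q.E.D.**

The minima in Case 2 have $J\asymp\alpha^{3/7}$, whereas the minimum of $J$ at the same width has order $\alpha^{1/2}$. They are far from optimal for the training objective. Their error under faults is nevertheless $O(\alpha^{1/14})$ times that of any global minimum of any width.

## VII. Conclusion

For sigmoid MLPs trained by node fault injection with weight decay, the decay constant sets a limit on fault tolerance that no number of hidden nodes can overcome. The sharp exponents of this limit are $1/2$ for global minima, $4/7$ for local minima and $2/3$ for stationary points. Outside a closed null set of targets, the exponent for local minima is also $1/2$.

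All errors here are measured on the training set. The $2/3$ bound holds for the on-line algorithm with probability one. The two stronger bounds apply to runs whose limit points are node-stable, and we have not proved that almost every run has this property. We also leave open whether Assumption 1 can be removed, and whether $E_{\rm loc}$ can have an exponent strictly between $1/2$ and $4/7$.
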